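# Statistical queries with blind noise

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 Two kinds of noise in the SQ model

In the statistical query (SQ) model of Kearns [10], an algorithm learns about a hidden distribution $D$ by asking for expectations $D[\phi]$ and receiving noisy answers. Boix-Adserà [4] studies the average-case version, in which $D$ is drawn from a known prior, and compares two oracles.

**Adversarial noise** The oracle $\mathcal O^{adv,\tau}$ may return any value within $\tau$ of $D[\phi]$. The usual lower bounds have it return $D_0[\phi]$, for a reference distribution $D_0$, whenever this is allowed. To do so, its noise must cancel the signal exactly.

**Statistical noise** The oracle $\mathcal O^{stat,\sigma}$ adds an independent $N(0,\sigma^2)$ variable to each answer. A coupling in [4], credited there also to Regev, simulates $q$ such queries by adversarial queries of tolerance $O(\sigma/q)$.

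### 1.2 Blind noise

Statistical noise is benign in two separate ways. It is independent across queries, and it is independent of $D$. We ask what the second property is worth by itself: *does the SQ adversary need to know the hidden distribution?*

We call an oracle *blind* if it chooses its noise in $[-\tau,\tau]$ without being told $D$. It knows the prior and the algorithm, sees every query, and has unlimited computation. The question only makes sense on average, since an oracle can be tailored to any single $D$. Blind noise cannot be removed by repeating queries. Moreover, adaptive queries can reveal $D$ to the oracle, after which it is fully adversarial.

We show that the adversary's knowledge of $D$ is essential. As in [4], we count queries and make no claims about running time.

1. **Blind noise vs. statistical noise** Suppose that an algorithm sends $r$ batches of orthonormal queries to $\mathcal O^{stat,\sigma}$. On binary-valued functions, it can be simulated against every blind oracle at tolerance $\Omega(\sigma^2/r)$, *however large the batches are* (Theorem 2.3). Hence a class $\mathcal F$ spanning $m$ dimensions can be learned to constant error with $m\cdot\mathrm{polylog}|\mathcal F|$ queries of tolerance $\Omega(1/\log|\mathcal F|)$. For adversarial noise, $1/\tau$ may have to be exponentially larger.

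2. **Cross-predictability** The lower bound of [4] in terms of the modified cross-predictability $\Pi^M$ becomes vacuous at $\tau\approx(\Pi^M)^{1/4}$. Below this tolerance, testing against blind noise is always easy (Theorem 3.1). This converse is false for adversarial noise.

3. **The threshold for planted XOR** Consider learning planted $k$-XOR on $d$ variables, $k\ge3$, with polynomially many queries. Adversarial noise requires $1/\tau^2=\tilde\Omega(d^k)$, by the argument of Feldman, Perkins and Vempala [8]. Their stronger multi-valued oracles bring the sample size down to $\tilde O(d^{k/2})$. We prove that the threshold for blind noise is $1/\tau^2=\tilde\Theta(d)$, which is the information-theoretic sample size (Theorem 5.1).

**Related work** Dudeja and Hsu [6] and Barzilai and Shamir [1] give problems on which adversarial noise is more pessimistic than sampling noise. Our algorithms assume nothing about the law of the noise. The "oblivious" adversary of Blanc et al. [3] is different from ours: it knows $D$ but not the sample.

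Noise that is independent of the signal is classical in coding theory [5], where the code can be designed, and in differential privacy [2]. Our lower bound adapts the private mechanism of Nikolov and Tang [12]. We know of no earlier study of SQ algorithms that must succeed against all blind oracles.

### 1.3 Overview

Section 2 defines the model and proves the simulation theorem. Section 3 gives two algorithms whose guarantees are stated through cross-predictability. Section 4 constructs a blind oracle that reveals little information. Section 5 applies these results to planted XOR and describes the quadratic gap that remains for general classes.

## 2 Simulating statistical noise with blind noise

### 2.1 Definition

Let $D_0$ have full support on a finite alphabet. We use the inner product and norm of $L^2(D_0)$. Identify $D$ with $\theta=D/D_0-1$, so that $D[\phi]=D_0[\phi]+\langle\phi,\theta\rangle$. We subtract the known term $D_0[\phi]$ from all answers.

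The prior $P$ has finite support $\Theta$, and $R=\max_{\theta\in\Theta}\|\theta\|>0$. For functions $F:\mathcal X\to\{-1,1\}$ with inputs drawn from $P_X$, we let $D_0$ be $P_X$ with an independent uniform label. Then $\theta(x,y)=yF(x)$ and $R=1$.

A query is any $\phi$ with $\|\phi\|\le1$. It is *bounded* if it takes values in $[-1,1]$. Our lower bounds allow all queries, and we point out where bounded queries suffice for our algorithms. Logarithms are natural.

**Definition 2.1** (Blind oracle)**.** *A blind oracle of tolerance $\tau$ has a random seed $\xi$, independent of $\theta$ and of the algorithm's coins. It answers the $t$-th query with*
$$\langle\phi_t,\theta\rangle+e_t(\xi,\phi_1,\dots,\phi_t),$$
*where the $e_t$ are arbitrary measurable functions with values in $[-\tau,\tau]$.*

The oracle does not see the answers. If it did, it could subtract its own noise and read off $\langle\phi_t,\theta\rangle$.

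### 2.2 The simulation

A *task* consists of a finite set of outputs $a$ and a payoff $U(\theta,a)\in[0,1]$. This covers exact learning and weak learning. It also covers testing, by adding $\theta=0$ to the prior.

**Definition 2.2.** *An $(r,m)$-algorithm works in $r$ adaptive rounds. In each round it asks $m$ queries for which the map $\Phi:w\mapsto(\langle\phi_i,w\rangle)_{i\le m}$ has operator norm at most $1$. We call $\Phi$ a batch.*

For example, any $m$ orthonormal queries form a batch.

**Theorem 2.3.** *Suppose that an $(r,m)$-algorithm has expected payoff $V$ with the oracle $\mathcal O^{stat,\sigma}$. Let $\eta\in(0,1)$, $T=r\lceil R^2/\sigma^2\rceil$ and*
$$\tau\le\frac{\eta\sigma^2}{48\,rR}.$$
*Then some algorithm with $O(mT^3\eta^{-2}\log(2T/\eta))$ queries has expected payoff at least $V-\eta$ against every blind oracle of tolerance $\tau$.*

The algorithm masks its data with Gaussian noise of its own, so the oracle learns at most a clean Gaussian observation of $\theta$. Extra queries force the oracle's noise to be nearly orthogonal to most plausible hypotheses. The algorithm can then track the posterior of the clean observation, although it never sees that observation.

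*Proof.* **The ideal algorithm.** Let $s^2=\sigma^2\lceil R^2/\sigma^2\rceil$, so that $s\ge R$ and $T/s^2=r/\sigma^2$. By repeating batches and averaging, some $(T,m)$-algorithm has payoff $V$ with $\mathcal O^{stat,s}$. Define the likelihood ratio
$$L_{\Phi,W}(\theta')=\exp\left(\frac{\langle W,\Phi\theta'\rangle}{s^2}-\frac{\|\Phi\theta'\|^2}{2s^2}\right).$$
For weights $\rho:\Theta\to[0,\infty)$, put
$$V_T(\rho)=\max_a\sum_{\theta'}\rho(\theta')U(\theta',a),\qquad V_{t-1}(\rho)=\max_\Phi\ \mathbb E_{W\sim N(0,s^2I)}V_t(\rho L_{\Phi,W}).\tag{1}$$
Batches form a compact set and the objectives are continuous, so maximizers exist and can be chosen measurably. By backward induction, $V_0(P)$ is the optimal payoff of a $(T,m)$-algorithm with $\mathcal O^{stat,s}$. Thus $V_0(P)\ge V$. Since $\mathbb E_W L_{\Phi,W}(\theta')=1$, each $V_t$ is $1$-Lipschitz in the $\ell_1$ norm.

**The simulator.** Let $M=12T/\eta$, $\delta=\eta/(48TM)$ and $\ell=\lceil C(m/\delta)\log(1/\delta)\rceil$, where $C$ is a large constant. Start with $\rho_0=P$. In round $t=1,\dots,T$, do the following.

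1. Let $\Phi_t$ attain $V_{t-1}(\rho_{t-1})$. Draw $\theta^1,\dots,\theta^\ell$ independently from $\rho_{t-1}/\|\rho_{t-1}\|_1$.
2. Let $w_1,\dots,w_{m+\ell}$ be the standard basis of $\mathbb R^m$ followed by the vectors $\Phi_t\theta^j/R$. Query each $\Phi_t^*w_i$, which has norm at most $1$. The answers are $a_i=\langle w_i,\Phi_t\theta\rangle+e_i$.
3. Let $y_t$ be the lexicographically smallest point of the nonempty compact set $\{y:|\langle w_i,y\rangle-a_i|\le\tau\text{ for all }i\}$.
4. Draw $g_t\sim N(0,s^2I)$ and set $\rho_t=\rho_{t-1}\cdot\min(M,L_{\Phi_t,\,y_t+g_t})$.

Finally, output an $\hat a$ that attains $V_T(\rho_T)$.

**A change of measure.** The set in step 3 is the translate by $\Phi_t\theta$ of
$$\{v:|\langle w_i,v\rangle-e_i|\le\tau\text{ for all }i\}.$$
Therefore $y_t=\Phi_t\theta+v_t$, where $v_t$ is determined by the seed and the queries so far. Also $|\langle w_i,v_t\rangle|\le2\tau$ for all $i$.

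Put $W_t=\Phi_t\theta+g_t$, so that $y_t+g_t=W_t+v_t$. By induction, the queries, the $v_t$, the $\rho_t$ and $\hat a$ are functions of the seed, the coins of step 1, and $W_1,\dots,W_T$. *These functions do not involve $\theta$.* Furthermore, $\Phi_t$ and $v_t$ depend on the $W$'s only through $W_1,\dots,W_{t-1}$.

Let $Q$ be the law under which the $W_t$ are instead i.i.d. $N(0,s^2I)$, independent of the seed and the coins. Write $L_t=L_{\Phi_t,W_t}$. Given $\theta$, the true law has density $\prod_tL_t(\theta)$ with respect to $Q$. So, with $\pi_t=P\cdot L_1\cdots L_t$, the simulator's payoff is
$$\mathbb E_Q\sum_{\theta'}\pi_T(\theta')U(\theta',\hat a)\ \ge\ \mathbb E_QV_T(\rho_T)-\mathbb E_Q\|\rho_T-\pi_T\|_1.\tag{2}$$

**The error in one round.** The set $B_t=\{\theta':|\langle v_t,\Phi_t\theta'\rangle|>2\tau R\}$ contains none of $\theta^1,\dots,\theta^\ell$. As $v_t$ ranges over $\mathbb R^m$, these sets have VC dimension $O(m)$, since they come from unions of two halfspaces. By the $\epsilon$-net theorem [9], with probability at least $1-\delta$ the sample meets every such set of relative weight greater than $\delta$. Hence
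$$\mathbb E_Q\,\rho_{t-1}(B_t)\le2\delta\,\mathbb E_Q\|\rho_{t-1}\|_1.$$

Fix $\theta'$, and write $L=L_t(\theta')$ and $x=\langle v_t,\Phi_t\theta'\rangle/s^2$. Step 4 multiplies the weight of $\theta'$ by $\min(M,Le^x)$. If $\theta'\notin B_t$, then $|x|\le\alpha:=2\tau R/s^2$, and
$$|\min(M,Le^x)-L|\le L(e^\alpha-1)+(L-M)_+\le L(e^\alpha-1)+\frac{L^2}{4M}.$$
If $\theta'\in B_t$, the same quantity is at most $M+L$. Averaging over $W_t$ under $Q$ gives $\mathbb EL=1$ and $\mathbb EL^2\le e$. Therefore
$$\Delta_t:=\mathbb E_Q\|\rho_t-\rho_{t-1}L_t\|_1\le\gamma\,\mathbb E_Q\|\rho_{t-1}\|_1,\qquad\gamma=(e^\alpha-1)+\frac1M+2\delta(M+1).$$
Our assumption on $\tau$ gives $T\alpha\le\eta/24$. So each of the three terms of $\gamma$ is at most $\eta/(12T)$.

**Summing the errors.** It follows that $\mathbb E_Q\|\rho_t\|_1\le(1+\gamma)^t$, and so
$$\sum_t\Delta_t\le(1+\gamma)^T-1\le e^{\eta/4}-1\le\eta/2.$$
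The choice of $\Phi_t$ and the Lipschitz property give $\mathbb E_QV_t(\rho_t)\ge\mathbb E_QV_{t-1}(\rho_{t-1})-\Delta_t$. The triangle inequality gives $\mathbb E_Q\|\rho_t-\pi_t\|_1\le\mathbb E_Q\|\rho_{t-1}-\pi_{t-1}\|_1+\Delta_t$. Thus (2) is at least $V_0(P)-2\sum_t\Delta_t\ge V-\eta$. □

### 2.3 An Occam bound for the tolerance

**Corollary 2.4.** *Let $\mathcal F$ be a class of $\{-1,1\}$-valued functions whose span has dimension $m$, and let $\epsilon,\eta\in(0,1/2)$. Suppose that*
$$\tau\le\frac{\eta\epsilon}{96\log(|\mathcal F|/\eta)}.$$
*For every prior on $\mathcal F$ and every $P_X$, some algorithm makes $m\cdot\mathrm{poly}(\log|\mathcal F|,1/\epsilon,1/\eta)$ bounded queries and, against every blind oracle of tolerance $\tau$, has error at most $\epsilon$ with probability at least $1-2\eta$.*

*Proof.* Send an orthonormal basis $\Phi$ of the span of $\Theta$ to $\mathcal O^{stat,\sigma}$, and output the member of $\Theta$ nearest to the answers. A hypothesis $\theta'$ with error greater than $\epsilon$ has $\|\theta-\theta'\|^2>4\epsilon$. It is therefore preferred to $\theta$ with probability at most $e^{-\epsilon/(2\sigma^2)}$. Take $\sigma^2=\epsilon/(2\log(|\mathcal F|/\eta))$, use a union bound, and apply Theorem 2.3.

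To make the queries bounded, restrict the maximum in (1) to this one batch. Then $\Phi^*\Phi\theta^j=\theta^j$ is bounded. The vectors $w_1,\dots,w_m$ only need to span $\mathbb R^m$, so they too can be chosen in $\Phi\Theta$. □

No such bound holds for adversarial noise. For large $m$, random choice gives $\lceil e^{\log^2m}\rceil$ functions on $m$ equally likely points with pairwise correlations at most $m^{-1/3}$ in absolute value. Under the uniform prior, Corollary 2.4 learns them exactly with $\tilde O(m)$ queries of tolerance $\Omega(1/\log^2m)$.

On the other hand, suppose that $N$ of these functions have $|\langle\phi,\theta\rangle|>\tau$ for one query $\phi$. Cauchy–Schwarz gives $N^2\tau^2\le N+N^2m^{-1/3}$. If $\tau\ge2m^{-1/6}$, then $N\le m^{1/3}$. So the adversary that answers $0$ whenever possible forces $m^{\Omega(\log m)}$ queries.

## 3 Cross-predictability and blind noise

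### 3.1 High cross-predictability implies a test

The cross-predictability and its modification in [4] are
$$\Pi(P)=\mathbb E_{\theta,\theta'\overset{i.i.d.}{\sim}P}\langle\theta,\theta'\rangle^2,\qquad\Pi^M=\min_{\emptyset\ne A\subseteq\Theta}\frac{\Pi(P[\,\cdot\mid A])}{P[A]^2}.$$
It is shown there that testing $P$ against $D_0$ takes $\Omega(\tau^2/\sqrt{\Pi^M})$ adversarial queries.

**Theorem 3.1.** *Let $\delta\in(0,1/2)$ and $\tau<\delta(\Pi^M)^{1/4}/8$. There is a two-round test with at most $R^4/\tau^4+1/\delta+2$ queries that, against every blind oracle of tolerance $\tau$, never rejects $D_0$ and rejects $\theta\sim P$ with probability at least $1-2\delta$.*

*Proof.* For $w:\Theta\to[0,1/\delta]$ with $\mathbb E_Pw=1$, let $C_w=\mathbb E_P[w(\theta)\,\theta\otimes\theta]$. Choose $w$ to minimize the Frobenius norm $N$ of $C=C_w$. The set $A=\{w\ge1/2\}$ has $P[A]\ge\delta/2$, so
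$$N^2\ge\tfrac14P[A]^2\,\Pi(P[\,\cdot\mid A])\ge\delta^4\Pi^M/64>64\tau^4.$$
First-order optimality gives $\langle C,C_{w'}\rangle\ge N^2$ for every admissible $w'$. Hence $B=\{\theta:\langle\theta,C\theta\rangle<N^2\}$ has probability less than $\delta$, since otherwise $w'=1_B/P[B]$ would violate this inequality.

Let $u_1,\dots,u_n$ be the top $n=\lceil2R^4/N^2\rceil$ orthonormal eigenvectors of $C$, or all of them if there are fewer. Let $\lambda_i$ be their eigenvalues. The remaining eigenvalues are at most $R^2/n$. So for $\theta\notin B$,
$$\sum_i\lambda_i\langle u_i,\theta\rangle^2\ge N^2-R^4/n\ge N^2/2.$$

Say that a query $\phi$ *catches* $\theta$ if $|\langle\phi,\theta\rangle|>2\tau$. Greedily choose a set $\mathcal G$ of at most $1/\delta$ queries such that any further query catches less than $\delta$ additional mass.

The test first queries $\mathcal G$ and the $u_i$, and rejects if any answer exceeds $\tau$ in absolute value. Otherwise, let $a_i=\langle u_i,\theta\rangle+e_i$ be the answers to the $u_i$, and put $h=\sum_i\lambda_ia_iu_i$. Note that $\|h\|\le\tau N$. If $h\neq0$, the test queries $h/\|h\|$ and rejects if the answer exceeds $\tau$. It never rejects $\theta=0$, and it rejects every $\theta$ caught by $\mathcal G$.

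The first-round queries are fixed, so $h_e=\sum_i\lambda_ie_iu_i$ is independent of $\theta$. Also $\|h_e\|\le\tau N$. Thus, except with probability $2\delta$, either $\mathcal G$ catches $\theta$, or else $\theta\notin B$ and $|\langle h_e,\theta\rangle|\le2\tau^2N$. In the latter case, since $N>8\tau^2$,
$$\langle h,\theta\rangle\ge N^2/2-2\tau^2N>2\tau^2N\ge2\tau\|h\|,$$
and the test rejects. □

### 3.2 Low truncated cross-predictability implies a short list

Under a condition on the overlaps $\langle\theta,\theta'\rangle$, we can work at tolerance $1/\sqrt{\log|\Theta|}$ instead of $1/\log|\Theta|$. Call $P$ *isotropic* if $\Theta$ consists of unit vectors spanning $m$ dimensions, $\mathbb E\theta=0$, and $\mathbb E\,\theta\otimes\theta=I/m$ on that span.

**Definition 3.2** (Truncated cross-predictability)**.** *Let $K(\theta,\theta')=\langle\theta,\theta'\rangle\cdot1(|\langle\theta,\theta'\rangle|\le\kappa)$, and define*
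$$\Pi_{\beta,\kappa}=\max_{\theta'\in\Theta}\mathbb E_{\theta\sim P}\left[K(\theta,\theta')^2e^{\beta|K(\theta,\theta')|}\right],\qquad p_\kappa=\max_{\theta'\in\Theta}P\big[|\langle\theta,\theta'\rangle|>\kappa\big].$$

For an isotropic prior, $\Pi_{0,1}=\Pi(P)=1/m$.

**Theorem 3.3.** *Let $P$ be isotropic, $H=\log|\Theta|\ge1$, $\eta\in(0,1/2]$ and $1\le\Lambda\le\eta^2m/H$. Suppose that*
$$\Pi_{H/\eta,\kappa}\le\Lambda/m\qquad\text{and}\qquad\tau\le\eta^2/\sqrt{\Lambda H}.$$
*There is an algorithm that queries a fixed orthonormal basis of the span and outputs at most $m$ members of $\Theta$. Against every blind oracle of tolerance $\tau$, except with probability $14\eta+mp_\kappa$, some member $\theta'$ of the list has $|\langle\theta,\theta'\rangle|>\kappa$.*

The noise may be far longer than $\theta$. We therefore add decoys until the total signal outweighs the noise, and then decode without using our knowledge of the decoys. The idea that an approximate sum betrays its summands comes from tracing attacks [7].

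*Proof.* The answers give $\theta+v$, where $\|v\|\le\tau\sqrt m$ and $v$ is independent of $\theta$. Let $\beta=H/\eta$ and
$$J=\lceil\eta^2m/(\Lambda H)\rceil\le2\eta^2m/(\Lambda H)\le m.$$
Put $\theta_1=\theta$, draw $\theta_2,\dots,\theta_J\sim P$ independently, and let $S=\sum_j\theta_j$. For a list $\mathcal L\in\Theta^J$, write $S_{\mathcal L}$ for its sum.

The algorithm knows $S+v$. It outputs the list $\mathcal L$ for which $S_{\mathcal L}$ is nearest to $S+v$, breaking ties in a fixed order. Thus $\|S_{\mathcal L}-S\|\le2\tau\sqrt m$.

Say that a list *misses* a point if all its members have absolute overlap at most $\kappa$ with that point. The output is a function of $S+v$. So, by exchangeability, the failure probability equals the expected fraction of $\theta_1,\dots,\theta_J$ that are missed. Define
$$f_{\mathcal L}(z)=\min\Big(1,\Big|\sum_{\theta'\in\mathcal L}K(z,\theta')\Big|\Big).$$
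If $\theta_j$ is missed, the inner sum at $z=\theta_j$ equals $\langle\theta_j,S_{\mathcal L}\rangle$. Hence
$$1(\theta_j\text{ is missed})\le|\langle\theta_j,S\rangle-1|+|\langle\theta_j,S_{\mathcal L}-S\rangle|+f_{\mathcal L}(\theta_j).\tag{3}$$

We bound the expected average over $j$ of each term. We use symmetrization and contraction [11]: for a family of functions $g$, a $1$-Lipschitz function $\psi$, and independent uniform signs $\varepsilon_j$,
$$\mathbb E\sup_g\sum_j\big(\psi(g(\theta_j))-\mathbb E_P\,\psi(g)\big)\le2\,\mathbb E\sup_g\sum_j\varepsilon_jg(\theta_j).\tag{4}$$

*First term.* By isotropy, $\mathbb E(\langle\theta_j,S\rangle-1)^2=(J-1)/m$. So this term contributes at most $\sqrt2\,\eta$.

*Second term.* Applying (4) to linear functions gives
$$\mathbb E\sup_{\|w\|\le1}\sum_j|\langle\theta_j,w\rangle|\le J/\sqrt m+2\sqrt J\le3\sqrt J.$$
So this term contributes at most $6\tau\sqrt{m/J}\le6\eta$.

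*Third term.* Every fixed list satisfies $\mathbb E_Pf_{\mathcal L}\le Jp_\kappa+\|S_{\mathcal L}\|/\sqrt m$. For the output list, the expectation of this bound is at most
$$Jp_\kappa+\sqrt{J/m}+2\tau\le mp_\kappa+(\sqrt2+1)\eta.$$
In (4), the supremum over lists on the right-hand side splits over their $J$ entries. Therefore
$$\begin{aligned}\mathbb E\sup_{\mathcal L}\frac1J\sum_j\big(f_{\mathcal L}(\theta_j)-\mathbb E_Pf_{\mathcal L}\big)&\le2\,\mathbb E\max_{\theta'}\sum_j\varepsilon_jK(\theta_j,\theta')\\&\le\frac2\beta\Big(H+J\max_{\theta'}\log\mathbb E\cosh(\beta K(\theta,\theta'))\Big)\\&\le\frac{2H}\beta+\frac{J\beta\Lambda}m\le4\eta.\end{aligned}$$
The last line uses $\cosh x\le1+x^2e^{|x|}/2$.

Adding the three contributions in (3) gives $(11+2\sqrt2)\eta+mp_\kappa\le14\eta+mp_\kappa$. □

## 4 A lower bound for blind noise

We now show that a blind oracle can limit every algorithm to about $R^2/\tau^2$ nats of information. A fixed Gaussian noise vector would do this for nonadaptive queries. However, an adaptive algorithm can find directions in which that noise exceeds $\tau$.

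The remedy is to pass such directions to a further layer, and to charge the leakage to the directions passed on. This idea is due to Nikolov and Tang [12]. Their mechanism inspects its input, and its guarantee is differential privacy. We need a variant that is blind and that controls mutual information when $R\gg\tau$, so we give a full proof.

**Theorem 4.1.** *For every $q\ge4$ and $\tau>0$ there is a blind oracle of tolerance $\tau$ with the following property. The transcript of any $q$-query algorithm, including its coins, agrees with probability at least $1-1/q$ with a random variable $\mathcal T$ satisfying*
$$I(\theta;\mathcal T)=O\big((1+R^2/\tau^2)\log^6q\big).$$

*Proof.* Let $J=\lceil\log_2q\rceil$ and $b=C\log q$, where $C$ is a large constant. Rescale $\theta$ and the answers so that the tolerance is $2bJ$. Then $\|\theta\|\le R_0:=2bJR/\tau$. Put $p(x)=1/(1+e^{b-|x|})$.

**The oracle.** Layer $j\le J$ holds an independent standard Gaussian vector $G_j\in L^2(D_0)$ and a subspace $V_j$, initially $\{0\}$. On query $\phi$, set $u_1=\phi$. For $j=1,\dots,J$, let $\psi_j$ be the projection of $u_j$ onto $V_j^\perp$, and toss a coin with heads probability $p(\langle G_j,\psi_j\rangle)$.

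- On heads, add $\psi_j$ to $V_j$ and set $w_j=0$.
- On tails, set $w_j=\psi_j$.

Then pass $u_{j+1}=u_j-w_j\in V_j$ to the next layer. The noise is $\sum_j\langle G_j,w_j\rangle$, clipped to $[-2bJ,2bJ]$. This oracle is blind.

Let $\mathcal T$ be the transcript of the *ideal run*, which uses the same randomness but answers $\sum_j\langle\theta+G_j,w_j\rangle$. Since $\phi=\sum_jw_j+u_{J+1}$, the two runs agree as long as $V_J=\{0\}$ and no clipping occurs.

**The runs agree.** Consider the ideal run, and let $V_0$ be the span of the queries so far. Then $V_j\subseteq V_{j-1}$, and $G_j$ has been used only through its projection onto $V_{j-1}$. So whenever $V_{j-1}$ gains a new orthogonal unit vector $z$, the variable $\langle G_j,z\rangle$ is conditionally standard normal.

Except with probability $qL_0\le1/q$, where $L_0=J(2e^{-b^2/32}+e^{-b/2}+e^{-b})$, the following all hold:

- every such $z$ has $|\langle G_j,z\rangle|\le b/4$;
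- every heads has $|\langle G_j,\psi_j\rangle|\ge b/2$;
- every tails has $|\langle G_j,\psi_j\rangle|\le2b$.

The third property rules out clipping. The vectors that receive heads in layer $j$ are orthogonal, lie in $V_{j-1}$, and have norm at most $1$. By Bessel's inequality, $(b^2/4)\dim V_j\le(b^2/16)\dim V_{j-1}$. Since $\dim V_0\le q$, we get $V_J=\{0\}$.

**The information in the ideal run.** Fix the algorithm's coins. For the analysis, give each layer a vector $\mu_j$, initially $0$. Just before each toss, let $\nu$ be the integer of least absolute value with $|\langle\theta-\mu_j-\nu\psi_j,\psi_j\rangle|\le1$. Add $\nu\psi_j$ to $\mu_j$, and then put $h=\langle\theta-\mu_j,\psi_j\rangle\in[-1,1]$.

Consider the squared norm of the projection of $\theta-\mu_j$ onto $V_j^\perp$. It starts at most $R_0^2$. Each of the $|\nu|$ unit steps lowers it by at least $2-\|\psi_j\|^2\ge1$, and each heads lowers it by at least $h^2$. Thus, in each layer,
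$$\sum|\nu|+\sum_{\text{heads}}h^2\le R_0^2.\tag{5}$$

Form a record consisting of the vectors $Y_j=\theta+G_j$, followed by the integers $\nu$ and the tosses in order of occurrence. The record determines $\mathcal T$ and all the $\psi_j$ and $\mu_j$. We compare its law given $\theta$ with the following law $Q$, which does not depend on $\theta$.

- The $Y_j$ are standard Gaussian. This contributes at most $R_0^2/2$ per layer to the KL divergence.
- Each $\nu$ is $0$ with probability $1-1/q$, and is $n\ne0$ with probability $2^{-|n|}/(2q)$. This contributes at most $2+\log(4q)\,\mathbb E\sum|\nu|$ per layer.
- Each toss has heads probability $p(\langle Y_j-\mu_j,\psi_j\rangle)$. Its logit differs from the true one by at most $|h|\le1$. By Taylor's theorem for $\log(1+e^x)$, the divergence is at most $(e/2)h^2$ times the true heads probability. This contributes at most $(e/2)\,\mathbb E\sum_{\text{heads}}h^2$ per layer.

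By the chain rule and (5), the total divergence is $O(J(1+R_0^2\log q))$ for every $\theta$. This bounds $I(\theta;\mathcal T)$. □

We will combine this with Fano's inequality in the following form. If an event has probability at most $p_0$ when $\theta$ and $\mathcal T$ are made independent, then its true probability is at most $(I(\theta;\mathcal T)+\log2)/\log(1/p_0)$.

## 5 Applications to planted XOR

Let $x$ be a uniformly random $k$-subset of $[d]$, and put $m=\binom dk$. The hidden function is $F_u(x)=\prod_{i\in x}u_i$, for a uniformly random $u\in\{-1,1\}^d$. Write $\theta_u$ for the corresponding vector. This prior is isotropic.

For a query $\phi$, the function $f(u)=\langle\phi,\theta_u\rangle$ is a polynomial of degree at most $k$ with $\mathbb Ef^2\le1/m$. Hypercontractivity [13, Chapter 9] gives $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$. It also gives $\mathbb P[|f|\ge t\|f\|_2]\le\exp(-\frac k{2e}t^{2/k})$ for $f\ne0$ and $t\ge(2e)^{k/2}$. Since $m^{1/k}\ge d/k$, we obtain, for every $a>0$,
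$$\mathbb P\big[|\langle\phi,\theta_u\rangle|\ge a\big]\le\exp\big(k-a^{2/k}d/(2e)\big).\tag{6}$$

**Theorem 5.1.** *Fix $k\ge3$ and $\epsilon\in(0,1/2)$. There are constants $c,C>0$ such that the following hold for all large $d$.*

*(a) If $\tau\le c/\sqrt d$, then a three-round algorithm with $O(d^k)$ queries learns $F_u$ exactly, with probability at least $1-\epsilon$, against every blind oracle of tolerance $\tau$. Its first two rounds use bounded queries, and they already suffice for testing and weak learning.*

*(b) Let $q\ge d$ and $\tau\le1$. If a $q$-query algorithm achieves $\mathbb P[\hat F(x)=F_u(x)]\ge1/2+\epsilon$ against every blind oracle of tolerance $\tau$, then $\tau\le C(\log q)^3/\sqrt d$.*

*Proof.* (a) Write $\omega=\frac1d\sum_iu_iu'_i$. Comparing sampling with and without replacement gives
$$|\langle\theta_u,\theta_{u'}\rangle-\omega^k|\le k^2/d.$$
Let $\eta=\epsilon/15$, $\omega_0=(\eta/8)^{1/(k-2)}$ and $\kappa=\omega_0^k/2$. In Theorem 3.3 we have $\beta=H/\eta\le d/\eta$. For large $d$, an absolute overlap of at most $\kappa$ forces $|\omega|\le\omega_0$. Hence $\beta|K|\le d\omega^2/8+k^2/\eta$.

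Since $\sqrt d\,\omega$ is $1$-subgaussian, $\mathbb Ee^{d\omega^2/4}\le\sqrt2$. By Cauchy–Schwarz and the fourth-moment bound,
$$\Pi_{\beta,\kappa}\le e^{k^2/\eta}\cdot\frac{3^k}m\cdot2^{1/4}.$$
So $\Lambda$ can be taken constant, and (6) gives $mp_\kappa=o(1)$.

The first round runs Theorem 3.3. The span has an orthonormal basis bounded by $\sqrt2$, obtained from the real Fourier basis of $\mathbb Z_m$. Bounded queries therefore cost only a factor $\sqrt2$ in $\tau$.

The second round queries each member of the list and keeps the one, $\theta_{u'}$, with the largest absolute answer. With probability at least $1-\epsilon$, this answer exceeds $\kappa-\tau>\tau$ in absolute value, and $|\langle\theta_u,\theta_{u'}\rangle|\ge\kappa/2$. This distinguishes the hidden distribution from $D_0$. Moreover, $F_{u'}$ times the sign of the answer is a weak hypothesis.

The third round queries, for each $i\in[d]$, the unit vector
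$$\phi_i(x,y)=\sqrt{d/k}\;y\;1(i\in x)\prod_{j\in x\setminus\{i\}}u'_j.$$
We have $\langle\phi_i,\theta_u\rangle=\sqrt{k/d}\;u_i\,(\omega^{k-1}+O(1/d))$, and $|\omega|$ is bounded below by a constant. For small enough $c$, the signs of the answers therefore form the vector $\mathrm{sgn}(\omega)^{k-1}u$. This determines $F_u$ for both odd and even $k$.

(b) The hypothesis has correlation at least $\epsilon$ with $F_u$ with probability at least $\epsilon$. By (6), a hypothesis independent of $u$ does so with probability $e^{-\Omega(d)}$. Theorem 4.1 and Fano's inequality give $\epsilon\le1/q+O(\log^6q/(\tau^2d))$, which proves the claim. □

**Comparison with adversarial noise** Consider the oracle that answers $0$ whenever it is allowed to. By (6) and a union bound, as in [8], testing or weak learning against it takes $\exp(\Omega(\tau^{2/k}d))$ queries, up to a constant factor. Polynomially many queries therefore require $\tau=\tilde O(d^{-k/2})$. At $\tau=c/\sqrt d$, an oracle that knows $u$ forces $\exp(\Omega(d^{1-1/k}))$ queries, whereas $O(d^k)$ queries defeat every oracle that does not.

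The case $k=1$ shows that Theorem 3.1 also needs blindness. There $\Pi^M\ge1/d$, because a matrix of trace $1$ in dimension $d$ has squared Frobenius norm at least $1/d$. At $\tau=cd^{-1/4}$, testing takes $O(d)$ blind queries but $\exp(\Omega(\sqrt d))$ adversarial ones.

**Comparison with statistical noise** With $\mathcal O^{stat,\sigma}$, averaging learns $F_u$ with polynomially many queries even at $\sigma=1$. So the largest noise level that polynomially many queries can withstand is at most $\tilde O(d^{-k/2})$ for adversarial noise, $\tilde\Theta(d^{-1/2})$ for blind noise, and at least $1$ for statistical noise.

**Is the Occam bound tight?** Take the uniform prior on a class $\mathcal F$ whose members pairwise disagree on a constant fraction of inputs, and allow $q=m\cdot\mathrm{polylog}|\mathcal F|$ queries. Corollary 2.4, Theorem 4.1 and Fano's inequality place the blind tolerance for exact learning between $\Omega(1/\log|\mathcal F|)$ and $O(\log^3q/\sqrt{\log|\mathcal F|})$. Planted XOR attains the upper end up to logarithmic factors. We have not determined whether every class does. Likewise, we do not know whether $\sigma^2/(rR)$ in Theorem 2.3 can be improved to roughly $\sigma/\sqrt r$.
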